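\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:\;}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\title{\bf Costates and feedback laws from the moment-SOS hierarchy for nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-SOS hierarchy approximates the value function of a polynomial optimal control problem, but control design uses the gradient of the approximation. We study this gradient when the state and terminal constraints are inactive at the optimum, the constraint sets have a nondegenerate description, and the initial state has a density bounded above and below. The value function may be nonsmooth. The relaxation of order $k$ has error $O(k^{-2})$, and the gradients of its solutions converge to the Pontryagin costates at rate $O(k^{-1})$, uniformly in time and locally in mean over initial states. Both rates are sharp. For control-affine problems with quadratic control cost and inactive convex control constraints, in state dimension at most three, the feedback law read directly from the gradient loses $O(k^{-2})$ in closed loop, outside a set of initial states of arbitrarily small measure. These results hold whenever the semidefinite programs are solved to accuracy $O(k^{-2})$. At this accuracy, the closed-loop statement is false in every dimension greater than three.
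\end{abstract}

\section{Motivation}

In \cite{lhpt}, Lasserre, Henrion, Prieur and Tr\'elat showed how to solve nonconvex polynomial optimal control problems with a hierarchy of semidefinite programming (SDP) problems. At order $k$, the sum-of-squares (SOS) side of the hierarchy returns a polynomial subsolution $v_k$ of the Hamilton-Jacobi-Bellman equation. Henrion and Pauwels \cite{hp} explained where $v_k$ is accurate. Its difference with the value function $v^*$ decreases along optimal trajectories, so that one conic problem approximates $v^*$ along a whole family of them.

A control law is computed from a gradient, and convergence of values does not imply convergence of gradients. Henrion, Lasserre and Savorgnan \cite{hls} proposed to minimize the Hamiltonian with $\nabla_xv_k$ in place of $\nabla_xv^*$, and they tested this feedback numerically. To our knowledge, its asymptotic optimality has not been established for nonsmooth $v^*$. Jones and Peet \cite{jp} proved $L^1$ convergence of $v_k$, and bounded the closed-loop loss by the $W^{1,\infty}$ error, which cannot tend to zero if $v^*$ has a kink. The convergent controllers of \cite{khj16} come from a different hierarchy, and those of \cite{kv} from regularizations of the exact value function. As for the speed of the hierarchy, a doubly logarithmic rate \cite{khj17} and algebraic rates with small exponents \cite{stl} were obtained for discounted problems under regularity assumptions.

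Our purpose is to find out what $\nabla_xv_k$ computes, under Assumptions \ref{inactive} and \ref{nondeg} below. Theorem \ref{rate} gives the sharp rate $k^{-2}$ for the hierarchy. Differentiating a polynomial of degree $O(k)$ costs a factor $k$, so this rate is fast enough to yield a first-order version of the results of \cite{hp}: the gradients converge to the costates (Theorem \ref{costate}). The closed loop is more delicate, because the feedback may steer many trajectories into the small region where it is wrong. For nonlinear regulators (Assumption \ref{regulator}) we rule this out in dimension $n\leq3$, with no smoothing, sampling or noise (Theorem \ref{loop}). For $n\geq4$ it can happen to SDP solutions of accuracy $O(k^{-2})$ (Theorem \ref{trap}). We do not decide whether it can happen to exact solutions, and we do not treat active state or terminal constraints.

Several ideas are borrowed. The monotonicity of the error is that of \cite{hp}. Squared kernels are a standard tool for static problems \cite{ff,gkv}, whose optimal rates were announced in \cite{opt}. The gain of $L^1$ accuracy due to semiconcavity is known for other schemes \cite{lt}. The logarithmic estimate in Section \ref{sec:loop} is in the spirit of \cite{cd} and of the length-area method.

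\section{Polynomial optimal control}

Our object is the polynomial optimal control problem (POCP)
\begin{equation}\label{pocp}
\begin{array}{lll}
v^*(t_0,a):=&\inf_u&\displaystyle\int_{t_0}^Tl(x(t),u(t))dt+l_T(x(T))\\
&\mathrm{s.t.}&\dot x(t)=f(x(t),u(t)),\quad x(t_0)=a\\
&&x(t)\in X,\quad u(t)\in U,\quad x(T)\in X_T
\end{array}
\end{equation}
with $T>0$, polynomial $f,l,l_T$, and compact sets $X_T\subset X\subset\R^n$ and $U\subset\R^m$. At time $0$, the state is distributed according to a probability measure $\xi_0$ on an open set $X_0\subset X$, with a density lying between two positive constants. Optimal trajectories are understood with relaxed controls $\omega_t$, i.e. probability measures on $U$. Recall that relaxed trajectories form a compact set on which the cost is continuous.

\begin{assumption}[Inactive state constraints]\label{inactive}
For every $a\in\overline X_0$, the relaxed problem starting at $(0,a)$ is feasible, and its optimal trajectories are interior: they stay in the interior of $X$ and end in the interior of $X_T$.
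\end{assumption}

By density of classical trajectories, there is then no relaxation gap at these points. Control constraints may be active and nonconvex, and optimal controls may be bang-bang, singular or nonunique. Throughout, $c,C,C_1,\ldots$ denote positive constants independent of the relaxation order and of the small parameter $h$.

\begin{lemma}[Semiconcave extension]\label{ext}
There are smooth data $\tilde f,\tilde l,\tilde l_T$, independent of $x$ for large $|x|$, which agree to first order with $f,l$ on $X\times U$ and with $l_T$ on $X_T$, and there is a bounded Lipschitz function $V$ on $\R^{n+1}$, with the following properties. Let
\[
H(x,p):=\min_{u\in U}\big(\tilde l(x,u)+p\cdot\tilde f(x,u)\big),\qquad H_0(x):=H(x,\nabla\tilde l_T(x)).
\]
\begin{enumerate}
\item[(i)] For $-1\leq t\leq T$, $V$ is the value function for these data without state or terminal constraints. From $\{0\}\times\overline X_0$, this problem has the same value and optimal trajectories as POCP (\ref{pocp}).
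\item[(ii)] $D^2V\leq C_0I$ as a distribution, and $\partial_tV+H(x,\nabla_xV)\geq0$ a.e. for $-1<t<T+1$.
\item[(iii)] $V(t,x)=\tilde l_T(x)-(t-T)H_0(x)+O((t-T)^2)$ uniformly on $\R^{n+1}$.
\item[(iv)] $\int_{X_0}|V((0,x)+y)+V((0,x)-y)-2V(0,x)|dx\leq C|y|^2$ for all $y\in\R^{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth cutoff $\theta$ equal to one near $X$. Take smooth functions $\psi,\psi_T\geq0$ vanishing exactly on $X$ and $X_T$ respectively, and equal to one outside a ball. Put $\tilde f=\theta f$, $\tilde l=\theta l+\lambda\psi$ and $\tilde l_T=\theta l_T+\lambda\psi_T$.

We claim that for large $\lambda$ all penalized optimal trajectories from $\overline X_0$ are interior. Otherwise there are noninterior ones, with $\lambda_j\to\infty$ and initial points $a_j\to a$, converging to a relaxed trajectory. An optimal control of (\ref{pocp}) for $a$ is admissible from $a_j$ for large $j$, so the penalized values have upper limit at most $v^*(0,a)$. The limit trajectory thus has zero penalty and is optimal. Hence it is interior, a contradiction. The claim implies (i).

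The value function $V$ of the penalized problem is Lipschitz and semiconcave on $[-2,T]\times\R^n$, and $\partial_tV=-H(x,\nabla_xV)$ a.e., see \cite[Chapter 7]{cs}. Expansion (iii) for $t\leq T$ follows by expanding the cost to first order. With a standard mollifier $\eta_\tau$ of width $\tau\in(0,2]$, put
\[
V(T+\tau,x):=\tilde l_T(x)-\tau(\eta_\tau*H_0)(x)+C_1\tau^2.
\]
Since $H_0$ is Lipschitz, this function has bounded second derivatives, and
\[
\partial_tV=-H_0+O(\tau)+2C_1\tau,\qquad\nabla_xV=\nabla\tilde l_T+O(\tau).
\]
So the inequality in (ii) holds for large $C_1$. Expansion (iii) holds on both sides of the hyperplane $t=T$, hence $V$ is differentiable at every point of it. Being semiconcave on each side, $V$ is semiconcave across it. Finally, multiply $V$ by a nonnegative smooth function of $t$ supported in $(-2,T+2)$ and equal to one on $[-1,T+1]$.

For (iv) it suffices to consider small $y$. By semiconcavity, $\nabla_xV(t,\cdot)$ has locally bounded variation, uniformly in $t$. The same is then true of $\partial_tV=-H(x,\nabla_xV)$ for $t$ near $0$. Integrating the measure $\nabla_x\partial_tV$ in time shows that $t\mapsto\nabla_xV(t,\cdot)$ is Lipschitz with values in $L^1_{\rm loc}$. Therefore $y\mapsto\nabla V((0,\cdot)+y)$ is Lipschitz near $0$ with values in $L^1(X_0)$, and integration along the segment $[-y,y]$ gives (iv).
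\end{proof}

\section{SOS formulation}

\subsection{The hierarchy}

Each of $X$, $U$ and $X_T$ is described by finitely many polynomial inequalities $q_i\geq0$. We describe $S:=[0,T]\times X\times U$ by those of $X$ and $U$ together with $t(T-t)\geq0$. For $Z=S$ or $Z=X_T$, let $Q_k(Z)$ be the cone of polynomials $\sigma_0+\sum_i\sigma_iq_i$, where the $\sigma_i$ are SOS and every term has degree at most $2k$.

\begin{assumption}[Nondegenerate description]\label{nondeg}
The description of each of $X$, $U$ and $X_T$ includes a ball constraint $R_0^2-|\zeta|^2\geq0$. On bounded sets, the distance from $\zeta$ to the described set is at most $C\max(0,-q_1(\zeta),-q_2(\zeta),\ldots)$.
\end{assumption}

This error bound is inherited by $S$. It follows from the Mangasarian-Fromovitz constraint qualification, and it also holds for the usual descriptions of spheres and of $\{-1,1\}^m$.

With $\cL v:=\partial_tv+f\cdot\nabla_xv$, the SOS problem of order $k$ is
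\begin{equation}\label{sos}
\begin{array}{lll}
d_k:=&\sup_v&\displaystyle\int v(0,x)\xi_0(dx)\\
&\mathrm{s.t.}&l+\cL v\in Q_k(S),\quad l_T-v(T,\cdot)\in Q_k(X_T)
\end{array}
\end{equation}
over polynomials $v(t,x)$ of degree at most $2k$. Along any admissible trajectory, the remaining cost minus $v$ is nonnegative and nonincreasing in time \cite{hp}. In particular $v\leq v^*$.

We call $(v_k)$ a \emph{solution sequence} if, for all large $k$, the polynomial $v_k$ is admissible for (\ref{sos}) with objective value at least $d_k-Ck^{-2}$. Exact solutions are a special case.

\subsection{Kernels and certificates}

Given a dimension $N$, fix a real radial Schwartz function $\varphi$ on $\R^N\times\R^2$ with compactly supported Fourier transform, normalized by $\int\varphi(z,0)^2dz=1$. It is entire, and $|\varphi(\zeta)|\leq Ce^{C|\mathrm{Im}\,\zeta|}$. Define
\[
K(z):=\varphi(z,0)^2,\qquad K^\sharp(z):=\frac1{2\pi}\int_{\R^2}\varphi(z,\eta)^2d\eta.
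\]
Writing $\varphi$ as a function of the radius, we have $K^\sharp(z)=\int_{|z|}^\infty\varphi(r)^2r\,dr$, so that $\nabla K^\sharp=-zK$. The dilates $K_s:=s^{-N}K(\cdot/s)$ and $K^\sharp_s:=s^{-N}K^\sharp(\cdot/s)$ therefore satisfy
\begin{equation}\label{kernel}
zK_s=-s^2\nabla K^\sharp_s,\qquad\partial_sK_s=s\Delta K^\sharp_s.
\end{equation}
These identities mimic those of the heat kernel. Let $m_2:=\int|z|^2K(z)dz$.

Let $Z\subset\R^N$ be $S$ or $X_T$. Fix $R$ such that $R^2-\zeta_i^2\in Q_1(Z)$ for every coordinate, and let $\Omega:=[-R,R]^N$. Every polynomial $P$ of degree at most $d$ satisfies
\begin{equation}\label{cheb}
P+2^N(d+1)^N\max_\Omega|P|\in Q_d(Z).
\end{equation}
Indeed, its coefficients in the tensor Chebyshev basis $(T_\alpha)$ of $\Omega$ are at most $2^N\max_\Omega|P|$ in absolute value. Moreover $2(1\pm T_\alpha)=(1\pm T_\alpha)^2+(1-T_\alpha^2)$, and $1-T_\alpha^2$ telescopes into a sum of squares multiplied by the $R^2-\zeta_i^2$.

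We write $O(h^\infty)$ for a quantity which is $O(h^j)$ for every $j$ as $h\to0$.

\begin{lemma}[Integral certificates]\label{integral}
Let $P_h$ be polynomials of degree $O(1/h)$ such that
\[
P_h=\int a_y^2A_y\,\nu(dy)+O(h^\infty)\quad\text{uniformly on }\Omega,
\]
where $\nu$ is a nonnegative measure, $A_y\in Q_{C/h}(Z)$, and the $a_y$ are entire and real on $\R^N$. Suppose that the mass of $\nu$, the $|A_y|$ on $\Omega$, and the $|a_y|$ on the polydisc of radius $2R$ are bounded by $e^{C/h}$. Then $P_h+h^2\in Q_{O(1/h)}(Z)$ for small $h$.
\end{lemma}

\begin{proof}
Replace $a_y$ by its Taylor polynomial of degree $\lceil C_1/h\rceil$. By Cauchy's estimates, for large $C_1$ this changes the integral by $O(h^\infty)$ on $\Omega$. The new integrand lies in the finite-dimensional convex cone $Q_{O(1/h)}(Z)$, hence so does its integral. Apply (\ref{cheb}) to the difference between $P_h$ and this integral.
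\end{proof}

For a single polynomial, the next result is announced in \cite[Remark 2.24]{opt}. We need uniform constants, so we give a proof.

\begin{lemma}[Polynomials of bounded degree]\label{static}
Let $A$ range over polynomials nonnegative on $Z$, with bounded degree and bounded coefficients. Then $A+Ch^2\in Q_{C/h}(Z)$ for small $h$, uniformly in $A$.
\end{lemma}

\begin{proof}
Put $q_0=0$ and $A_i=A-C_1q_i$. By Assumption \ref{nondeg}, for large $C_1$ we have $\max_iA_i\geq0$ within distance one of $2\Omega$. Fix $y\in2\Omega$, and let $L_i$ be the affine Taylor polynomial of $A_i$ at $y$. Then $\max_iL_i(\zeta)+C_2|\zeta-y|^2\geq0$ on $\R^N$. By the minimax theorem, there are convex weights $\lambda_i$ for which the quadratic polynomial $\sum_i\lambda_iL_i+C_2|\zeta-y|^2$ is nonnegative, hence SOS.

Each $A_i-L_i$ is a sum of terms $\alpha\beta P$, where $\alpha,\beta$ are coordinates of $\zeta-y$, and $P$ has bounded degree and coefficients. From (\ref{cheb}) and the identity
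\[
4\alpha\beta P+2C(\alpha^2+\beta^2)=(C+P)(\alpha+\beta)^2+(C-P)(\alpha-\beta)^2
\]
we deduce that $A+C_3|\zeta-y|^2\in Q_{C_3}(Z)$ for all $y\in2\Omega$. Now
\[
A(\zeta)+C_3m_2h^2=\int K_h(\zeta-y)\big(A(\zeta)+C_3|\zeta-y|^2\big)dy.
\]
The points $y\notin2\Omega$ contribute $O(h^\infty)$ on $\Omega$, and Lemma \ref{integral} applies.
\end{proof}

\section{Approximation results}

\subsection{Convergence rate}

Smoothing $V$ at a fixed scale $h$ may violate the Hamilton-Jacobi inequality by an amount of order $h$ near a kink. We let the scale decrease with time. By semiconcavity this creates a positive term, located at the kinks, which absorbs the violation.

\begin{theorem}[Quadratic convergence]\label{rate}
Under Assumptions \ref{inactive} and \ref{nondeg}, for all large $k$ it holds
\[
0\leq\int v^*(0,x)\xi_0(dx)-d_k\leq\frac C{k^2}.
\]
Hence every solution sequence satisfies $\int_{X_0}|v^*-v_k|(0,x)dx=O(k^{-2})$.
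\end{theorem}

\begin{proof}
Write $z=(t,x)$ and $F=(1,f)$, and let $DF$ be the Jacobian of $F$ with respect to $z$. With the kernels of dimension $n+1$, define
\[
\Lambda:=1+\max_S\|DF\|,\qquad s=s(t):=he^{-\Lambda t},\qquad w(z):=\int K_{s(t)}(z-y)V(y)dy.
\]
The second identity in (\ref{kernel}) gives
\[
\cL w=F\cdot(K_s*\nabla V)-\Lambda s^2K^\sharp_s*\Delta V.
\]
For a.e. $y\in\R^{n+1}$, define a polynomial in $(z,u)$ by
\[
A_y:=l+\nabla_zl\cdot(y-z)+\big(F+DF\,(y-z)\big)\cdot\nabla V(y)+C_1|y-z|^2,
\]
where $l$, $F$ and their derivatives are evaluated at $(z,u)$. For large $C_1$ it is nonnegative on $S$. Indeed, if $|y-z|\geq1$ the last term dominates. If $|y-z|<1$, Taylor's formula and Lemma \ref{ext}(ii) give $A_y\geq\tilde l(y,u)+(1,\tilde f(y,u))\cdot\nabla V(y)\geq0$.

With $:$ denoting the Frobenius product, the first identity in (\ref{kernel}) gives
\[
\int K_s(z-y)A_y\,dy=l+F\cdot(K_s*\nabla V)+s^2DF:(K^\sharp_s*D^2V)+C_1m_2s^2.
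\]
By Lemma \ref{ext}(ii), $D^2V=C_0I\,dy-\Theta(y)\nu(dy)$, where $\Theta(y)$ is positive semidefinite with trace one and $\nu\geq0$. Since $V$ is Lipschitz, $\nu$ has uniformly bounded mass on unit balls. The polynomial $A^\sharp_y:=(\Lambda I+DF):\Theta(y)$ is at least one on $S$. Combining these formulas, we obtain
\begin{equation}\label{identity}
l+\cL(w-C_2s^2)=\int K_s(z-y)A_y\,dy+s^2\int K^\sharp_s(z-y)A^\sharp_y\,\nu(dy)+s^2P,
\end{equation}
where $P:=2\Lambda C_2-C_1m_2-C_0\,\mathrm{tr}(\Lambda I+DF)\int K^\sharp$ is a fixed polynomial. Choose $C_2>0$ so that $P\geq1$ on $S$.

For the terminal constraint, let $z=(T,x)$, $y=(t',x')$ and
\[
A^{\rm end}_y:=l_T(x)+\nabla l_T(x)\cdot(x'-x)-(t'-T)H_0(x')-V(y)+C_3|y-z|^2.
\]
By Lemma \ref{ext}(iii), this polynomial in $x$ is nonnegative on $X_T$ for large $C_3$. As $K$ is even in each variable,
\begin{equation}\label{terminal}
l_T-w(T,\cdot)+C_3m_2s(T)^2=\int K_{s(T)}(z-y)A^{\rm end}_y\,dy.
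\end{equation}

Restrict all integrals to $y\in[-2R,2R]^{n+1}$, and the integral defining $K^\sharp$ to $|\eta|\leq1/h$. The errors are $O(h^\infty)$ on $\Omega$. By Lemma \ref{static}, the polynomials $A_y+C_4h^2$, $A^\sharp_y$, $P$ and $A^{\rm end}_y+C_4h^2$ belong to the corresponding cones $Q_{C/h}$. After adding $C_4h^2$ to (\ref{identity}) and (\ref{terminal}), these polynomials appear multiplied by the squares of
\[
s^{-(n+1)/2}\varphi\Big(\frac{z-y}s,0\Big),\qquad s^{(1-n)/2}\varphi\Big(\frac{z-y}s,\eta\Big),\qquad s.
\]
These functions are entire in $z$, and bounded by $e^{C/h}$ on any fixed polydisc. For the same reason, Taylor expansion yields a polynomial $\hat w$ of degree $O(1/h)$ which agrees with $w-C_2s^2$ up to $O(h^\infty)$ in $C^1([-R,R]^{n+1})$.

By Lemma \ref{integral}, $v:=\hat w-C_5h^2(T+1-t)$ is admissible for (\ref{sos}) at every order $k\geq C_6/h$. By Lemma \ref{ext}(iv) and the evenness of $K$, we have $\int_{X_0}|V-v|(0,x)dx\leq Ch^2$. Take $h=C_6/k$.
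\end{proof}

\subsection{Uniform approximation of the costate along trajectories}

The polynomial $v_k$ may be huge away from the optimal trajectories, so we need a local form of Bernstein's inequality. For $y\in\R^n$ let
\[
\kappa_h(y):=h^{-n}(1+|y|/h)^{-n-3}.
\]
Note that $\int\kappa_h\leq C$ and $\int|y|^2\kappa_h(y)dy\leq Ch^2$.

\begin{lemma}[Local Bernstein inequality]\label{bernstein}
Given $r>0$, there is $C$ such that every polynomial $P$ of degree at most $2k$ satisfies, with $h=1/k$,
\[
h|\nabla P(0)|\leq C\int_{|y|<r}\kappa_h(y)|P(y)|dy.
\]
\end{lemma}

\begin{proof}
After a dilation, we may assume that the ball contains $[-1,1]^n$. The trigonometric polynomial $\hat P(\theta):=P(\sin\theta_1,\ldots,\sin\theta_n)\prod_i\cos\theta_i$ has frequencies in $[-3k,3k]^n$, and $\nabla\hat P(0)=\nabla P(0)$. It is reproduced by convolution with the $h$-dilate of a Schwartz function whose Fourier transform is one on $[-3,3]^n$. Hence $h|\nabla P(0)|\leq C\int_{\R^n}\kappa_h|\hat P|$. On each cube $\pi j+[-\pi/2,\pi/2]^n$, $j\in\Z^n$, substitute $y_i=\sin\theta_i$. The cosines are the Jacobian. The cube $j=0$ gives a weight at most $\kappa_h(y)$, and the others together give at most $Ch^3\leq C\kappa_h(y)$.
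\end{proof}

The costate of an optimal trajectory $(x,\omega_t)$ is the solution of
\[
-\dot p(t)=\int_U\big(\nabla_xl(x(t),u)+D_xf(x(t),u)^\top p(t)\big)\omega_t(du),\qquad p(T)=\nabla l_T(x(T)).
\]
Let $E_k(a)$ be the maximum of $|\nabla_xv_k(t,x(t))-p(t)|$ over $t\in[0,T]$ and over all optimal trajectories starting at $(0,a)$. By compactness, $E_k$ is upper semicontinuous.

\begin{theorem}[Uniform convergence to the costate]\label{costate}
Under Assumptions \ref{inactive} and \ref{nondeg}, for every solution sequence and every compact $Y\subset X_0$, it holds
\[
\int_YE_k(a)da=O(k^{-1}).
\]
In particular, $\nabla_xv_k(0,\cdot)\to\nabla_xv^*(0,\cdot)$ in $L^1(Y)$ at this rate.
\end{theorem}

\begin{proof}
Put $h=1/k$ and $V_0=V(0,\cdot)$. Let $a\in Y$ be a differentiability point of $V_0$, and let $(x,\omega_t)$ be optimal from $a$. For the data of Lemma \ref{ext} and the fixed control $\omega$, let $\Phi_t$ be the flow and $J(t,\cdot)$ the remaining cost. The maps $\Phi_t$ are bi-Lipschitz and the functions $J(t,\cdot)$ are $C^2$, with uniform bounds. Moreover $\nabla_xJ(t,x(t))=p(t)$. The function $J(0,\cdot)-V_0$ is nonnegative and vanishes at $a$, so that $p(0)=\nabla V_0(a)$.

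By Assumption \ref{inactive} and compactness, there is a uniform $r>0$ such that $|b-a|<r$ implies that $b\in X_0$ and that $\omega$ is admissible from $b$. For such $b$,
\[
0\leq(J-v_k)(t,\Phi_t(b))\leq(J-v_k)(0,b).
\]
Apply Lemma \ref{bernstein} to $P(y):=v_k(t,x(t)+y)-J(t,x(t))-p(t)\cdot y$ on a ball of small fixed radius, and substitute $x(t)+y=\Phi_t(b)$. This gives
\[
h|\nabla_xv_k(t,x(t))-p(t)|\leq C\int_{|b-a|<r}\kappa_h(b-a)(J-v_k)(0,b)db+Ch^2.
\]
By Taylor's formula for $J(0,\cdot)$,
\[
(J-v_k)(0,b)\leq(V-v_k)(0,b)+|V_0(b)-V_0(a)-\nabla V_0(a)\cdot(b-a)|+C|b-a|^2.
\]
The resulting bound depends neither on $t$ nor on the trajectory. Integrate it over $a\in Y$. The first term contributes $O(h^2)$ by Theorem \ref{rate}. For fixed $y=b-a$, the second has integral $O(|y|^2)$, since $\nabla V_0$ has locally bounded variation. Hence $h\int_YE_k\leq Ch^2$.
\end{proof}

Thus one SDP problem approximates the costates of the globally optimal trajectories from most initial states. For large enough $X=X_T$, Theorems \ref{rate} and \ref{costate} cover the turnpike example of \cite{hp}.

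\section{Feedback control over a set of initial conditions}\label{sec:loop}

\begin{assumption}[Nonlinear regulator]\label{regulator}
It holds $f=f_0(x)+B(x)u$ and $l=l_0(x)+\frac12|u|^2$, the set $U$ is convex, and the optimal controls from $X_0$ take their values in the interior of $U$.
\end{assumption}

With such data, optimal controls are classical by strict convexity, and continuous by the maximum principle. No convexity of $l_0$ or $l_T$ is required, so $v^*$ may have kinks. The feedback law of \cite{hls} is
\begin{equation}\label{feedback}
u_k(t,x):=\arg\min_{u\in U}\,(l+\cL v_k)(t,x,u)=\mathrm{proj}_U\big(-B(x)^\top\nabla_xv_k(t,x)\big).
\end{equation}
It is locally Lipschitz, so closed-loop trajectories are unique. We first record a regularity property of a classical kind, compare \cite{cs,cfs}.

\begin{lemma}[Field of optimal trajectories]\label{field}
Under Assumptions \ref{inactive} and \ref{regulator}, almost every $a\in X_0$ is the center of a ball on which the optimal trajectory $x(t,b)$ from $(0,b)$ is unique and analytic in $(t,b)$. Each map $x(t,\cdot)$ is a diffeomorphism onto its image, $V$ is smooth on the tube covered by these trajectories, and the optimal control there is $u^*=-B^\top\nabla_xV$.
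\end{lemma}

\begin{proof}
The maximum principle gives $u=-B^\top p$, so optimal pairs $(x,p)$ solve a polynomial Hamiltonian system with $p(T)=\nabla l_T(x(T))$. This system defines an analytic map $x(T)\mapsto x(0)$ on an open set. By the theorems of Sard and Rademacher, almost every $a$ is both a regular value of this map and a differentiability point of $V(0,\cdot)$. The optimal trajectory from such an $a$ is unique, since $p(0)=\nabla_xV(0,a)$. By compactness, optimal trajectories from nearby points $b$ are close to it. The inverse function theorem shows that they are unique and analytic in $b$. In particular $V(0,\cdot)$ is smooth near $a$.

Let $\Phi^b_t$ and $J^b$ be the flow and the remaining cost for the optimal control of $b$. For $b,b'$ near $a$, dynamic programming gives
\[
0\leq(J^b-V)(t,\Phi^b_t(b'))\leq(J^b-V)(0,b')\leq C|b'-b|^2.
\]
Hence, near $x(t,b)$, the function $V(t,\cdot)$ differs from an affine function of slope $p(t,b)$ by at most $C|\cdot-\,x(t,b)|^2$. Comparing two such affine functions on a ball of radius $|x(t,b)-x(t,b')|$, we get
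\[
|p(t,b)-p(t,b')|\leq C|x(t,b)-x(t,b')|.
\]
Gronwall's inequality for the Hamiltonian system now yields $|b-b'|\leq C|x(t,b)-x(t,b')|$. Together with $\nabla_xV(t,x(t,b))=p(t,b)$, this proves the lemma.
\end{proof}

\begin{theorem}[Closed-loop optimality]\label{loop}
Let $n\leq3$, let Assumptions \ref{inactive}, \ref{nondeg} and \ref{regulator} hold, and let $(v_k)$ be a solution sequence. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every large $k$, the following holds for all $a$ outside a set of $\xi_0$-measure at most $\varepsilon$, which may depend on $k$. The closed-loop trajectory $x_k$ of (\ref{feedback}) from $(0,a)$ is admissible, its state and control are uniformly within $C_\varepsilon/k$ of the optimal ones, and
\[
0\leq\int_0^Tl\big(x_k(t),u_k(t,x_k(t))\big)dt+l_T(x_k(T))-v^*(0,a)\leq\frac{C_\varepsilon}{k^2}.
\]
\end{theorem}

The idea is as follows. To drift quickly, a trajectory must follow a ridge of $V-v_k$. Traced back to time zero, a high ridge is also wide. In dimension at most three, the ridges needed to carry away many trajectories have more mass than Theorem \ref{rate} allows.
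\medskip

\begin{proof}
\emph{Step 1: coordinates.} Put $h=1/k$. In a tube of Lemma \ref{field}, use the coordinate $b$ and write the control as $u=u^*+w$. The dynamics become
\begin{equation}\label{labels}
\dot b=M(t,b)w,\qquad M(t,b):=(\partial_bx(t,b))^{-1}B(x(t,b)),
\end{equation}
and $l+\cL V=\frac12|w|^2$. The gap $g(t,b):=(V-v_k)(t,x(t,b))$ is nonnegative. Since $l+\cL v_k\geq0$, along solutions of (\ref{labels}) with $|w|\leq c$ it satisfies
\begin{equation}\label{gap}
\frac d{dt}\,g(t,b(t))\leq\frac12|w|^2.
\end{equation}
In particular $g$ is nonincreasing in $t$.

Let $E(b)$ be the range of the analytic matrix $\int_0^TM(t,b)M(t,b)^\top dt$. Its dimension $r\leq3$ is locally constant on an open set of full measure. By a finite covering of most of $X_0$, it suffices to treat initial points in a ball $D$, where $D\Subset D'\Subset D''$ are concentric balls, and Lemma \ref{field} holds with constant $r$ near $\overline{D''}$. Choose linear isometries $e(a):\R^r\to E(a)$ depending smoothly on $a$. Define
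\begin{align*}
\gamma_t(b)&:=1+h^{-2}\int_{D'}\kappa_h(b-b')g(t,b')db',\\
\gamma(b)&:=1+h^{-2}\int_{D''}\kappa_h(b-b')g(0,b')db'.
\end{align*}
Then $\gamma_t$ is nonincreasing in $t$, and $\gamma_t\leq\gamma$. Theorem \ref{rate} gives $\int_{D''}\gamma\leq C$. Both functions change by a factor at most $(1+\rho)^{n+3}$ over a distance $\rho h$. Apply Lemma \ref{bernstein} to $v_k(t,\cdot)$ minus the affine Taylor polynomial of $V(t,\cdot)$ at $x(t,b)$. As the projection in (\ref{feedback}) is nonexpansive, the closed-loop control satisfies
\begin{equation}\label{speed}
|w|\leq C|\nabla_x(V-v_k)|\leq Ch\gamma_t(b)\quad\text{for $b$ near $D$}.
\end{equation}

\emph{Step 2: escape time.} Fix a large $G$, and discard the points $a\in D$ with $\gamma(a)>G$. They have measure at most $C/G$. Let $b(t)$ be the closed-loop trajectory from a remaining point $a$. By (\ref{speed}), there is $t_0=t_0(G)\in(0,T]$ such that $|b(t)-a|\leq h$ on $[0,t_0]$.

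Now fix $L>1$, and let $h$ be small in terms of $G$ and $L$. Constants $c,C$ may depend on $G$ but not on $L$. Write
\[
b(t)=a+he(a)y(t)+b^\perp(t),\qquad b^\perp(t)\perp E(a).
\]
As long as $|b-a|\leq(L+1)h$, estimate (\ref{speed}) gives $|w|\leq C_Lh$. The range of $M(t,a)$ lies in $E(a)$, hence $|\dot b^\perp|\leq C_Lh^2$. So $|b^\perp|<h$ until $|y|$ reaches $L$. If it does reach $L$, we say that $a$ escapes. This requires $r\geq1$. For $t\geq t_0$ and up to the escape, $|\dot y|\leq CA(|y|)$, where
\[
A(\rho):=\max_{|y|=\rho}\gamma_{t_0}(a+he(a)y).
\]
Therefore an escaping point satisfies
\begin{equation}\label{escape}
\int_1^L\frac{d\rho}{A(\rho)}\leq C.
\end{equation}

\emph{Step 3: the gap spreads backward in time.} Write $b_y:=a+he(a)y$. We claim that
\begin{equation}\label{spread}
\gamma(b_{y'})\geq c\gamma_{t_0}(b_y)-C|y-y'|^2\qquad\text{for }|y|,|y'|\leq L.
\end{equation}
By analyticity in $t$, the ranges of $M(t,a)$ for $t\in[0,t_0]$ already span $E(a)$. The Gramian over $[0,t_0]$ is thus positive definite on $E(a)$, uniformly for $a\in D$. It provides a control $w$ with
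\[
|w|\leq Ch|y-y'|,\qquad\int_0^{t_0}M(t,a)w(t)dt=b_y-b_{y'}.
\]
Let $\Psi$ be the flow of (\ref{labels}) under this control, from time $t_0$ back to time $0$. It maps $D'$ injectively into $D''$, with $D\Psi=I+O(Lh)$ and
\[
\Psi(b)-b_{y'}=b-b_y+O\big(Lh(|b-a|+Lh)\big).
\]
For small $h$ we get $|\Psi(b)-b_{y'}|\leq2|b-b_y|+h$, and hence $\kappa_h(\Psi(b)-b_{y'})\geq c\kappa_h(b-b_y)$. By (\ref{gap}),
\[
g(0,\Psi(b))\geq g(t_0,b)-Ch^2|y-y'|^2.
\]
Substituting $b'=\Psi(b)$ in the definition of $\gamma(b_{y'})$ proves (\ref{spread}).

\emph{Step 4: few points escape.} For $1\leq\rho\leq L$, let $\bar\gamma(\rho,a)\geq1$ be the mean of $\gamma(b_y)$ over the sphere $|y|=\rho$ of $\R^r$. By (\ref{spread}), we have $\gamma(b_y)\geq cA(\rho)$ on the part of this sphere within distance $c\sqrt{A(\rho)}$ of a point attaining $A(\rho)$. This cap has relative measure at least
\[
c\min\big(1,\sqrt{A(\rho)}/\rho\big)^{r-1}\geq c\min\big(1,A(\rho)/\rho^2\big),
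\]
because $r\leq3$. Thus $\bar\gamma\geq c\min(A,A^2/\rho^2)$, which implies $A(\rho)\leq C\rho\bar\gamma(\rho,a)$. If $a$ escapes, (\ref{escape}) and the Cauchy-Schwarz inequality give
\[
(\log L)^2\leq\int_1^L\frac{d\rho}{\rho\bar\gamma(\rho,a)}\int_1^L\bar\gamma(\rho,a)\frac{d\rho}\rho\leq C\int_1^L\bar\gamma(\rho,a)\frac{d\rho}\rho.
\]
For fixed $y$, the map $a\mapsto a+he(a)y$ is $C^1$-close to the identity, so $\int_D\bar\gamma(\rho,a)da\leq C$. By Markov's inequality, the escaping points have measure at most $C/\log L$.

Choose first $G$ and then $L$ so that the discarded and escaping points have small measure. From any other point, $|b(t)-a|\leq(L+1)h$ and $|w(t)|\leq C_Lh$ on $[0,T]$. The trajectory is therefore admissible, and its excess cost is $\frac12\int_0^T|w|^2dt\leq C_Lh^2$.
\end{proof}

The proof uses only $r\leq3$. It therefore applies for any $n$ if the linearization along almost every optimal trajectory has a reachable subspace of dimension at most three.

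In open loop there is no restriction on the dimension. Integrate the Hamiltonian system from $(a,\nabla_xv_k(0,a))$ and apply $u=-B^\top p$. Outside a set of small measure, Theorem \ref{costate}, Markov's inequality and Gronwall's inequality give $w=O(1/k)$, and the excess cost is again $O(k^{-2})$.

\section{Illustrations of sharpness}

\subsection{The rates cannot be improved}

Take $f=0$, $l=xu$, $l_T=0$, $T=1$, $U=[-1,1]$, $X=X_T=[-3,3]$ and $X_0=(-2,2)$. Then $v^*(0,x)=-|x|$. For an integer $j>2k+1$, the function $\sin(j\arccos x)$ is bounded by one and orthogonal in $L^2([-1,1])$ to the polynomials of degree at most $2k$. Its integral against $|x|$ is $\pm2/(j^2-4)$ for odd $j$, and its integral against $\mathrm{sign}\,x$ is $\pm2j/(j^2-1)$ for even $j$. So the errors in Theorems \ref{rate} and \ref{costate}, with $Y=[-1,1]$, are at least $ck^{-2}$ and $ck^{-1}$.

\subsection{Three is the critical dimension}

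Consider the simplest regulator
\begin{equation}\label{simple}
\dot x=u,\qquad l=\tfrac12|u|^2,\qquad l_T=0,\qquad T=1,
\end{equation}
where $U$ is the unit ball, $X=X_T$ is the ball of radius $n+2$, and $\xi_0$ is uniform on $(0,1)^n$. All three assumptions hold, $v^*=0$, $d_k=0$, and it is optimal not to move.

Convergence of values alone is not enough, even for $n=1$. The functions $v=-\delta(\frac\pi2+\arctan\frac{x-t}\delta)$ satisfy $l+\cL v\geq0$ and $v\leq0$, and they converge uniformly to $v^*$ as $\delta\to0$. Yet $x=t$ is a closed-loop trajectory. Hence every closed-loop trajectory from $(0,\frac12)$ ends beyond $1$, at a cost of at least $\frac18$.

In higher dimension, such moving fronts can be confined to thin tubes and used to merge clusters of trajectories, one scale after another.

\begin{theorem}[Failure in dimension four and higher]\label{trap}
For every $n\geq4$ there are $c>0$ and a solution sequence for problem (\ref{simple}) such that, for all large $k$, feedback (\ref{feedback}) has cost at least $c$ from a set of initial conditions of measure at least $c$.
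\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Let $J$ be a large integer. For $0\leq j\leq J$ put
\[
s_j:=3^js,\qquad W_j:=3^{3j/5}s/10,
\]
where $s$ is such that $s_J$ is a fixed negative power of $3$. Divide $[0,1]$ into consecutive windows $I_{j,i}$, with $1\leq j\leq J$ and $1\leq i\leq n$ in lexicographic order, of lengths $\tau_j$ proportional to $j^{-2}+(J+1-j)^{-2}$. The speeds $\sigma_j:=4s_j/\tau_j$ satisfy
\[
s_j\leq\sigma_j\leq C\min(j^2s_j,s_J).
\]
Fix $s_J$ so that $\sigma_j\leq\frac14$. We use two more lengths $h<\delta<s$. The ratios $\delta/s$ and $h/\delta$ are small constants, independent of $J$.

Let $\sat$ be the projection of $\R$ onto $[0,1]$. Let $\rho_{j,i}(t)$ decrease linearly from $s_j$ to $0$ during the middle third of $I_{j,i}$, at speed $\frac34\sigma_j$, and be constant before and after. Define fronts, tubes and a gap function by
\begin{align*}
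P_{j,i}(t,x)&:=\sat\big((\rho_{j,i}(t)-\dist(x_i,s_j\Z))/\delta\big),\\
\chi_{j,i}(x)&:=\prod_{i'\neq i}\sat\big(2-\dist(x_{i'},s_{j-1}\Z)/W_j\big)^2,\\
g_0(t,x)&:=\sum_{j,i}\delta\sigma_j\chi_{j,i}(x)\Big(P_{j,i}(t,x)+\sat\frac{2-t}3\Big).
\end{align*}
Split $\nabla_xg_0=\alpha+\beta$, where $\alpha$ collects the derivatives of the $P_{j,i}$ and $\beta$ those of the $\chi_{j,i}$. During $I_{j,i}$, the field $\alpha$ is supported in the layer $0<P_{j,i}<1$. There it has norm $\sigma_j\chi_{j,i}$, and it points along the $i$th axis toward $s_j\Z$.

\emph{Step 2: this gives a solution sequence.} We have $|\nabla\chi_{j,i}|\leq C\sqrt{\chi_{j,i}}/W_j$ and
\[
\sum_j\delta\sigma_jW_j^{-2}\leq C\frac\delta s\sum_jj^23^{-j/5}\leq C\frac\delta s.
\]
By the Cauchy-Schwarz inequality, $|\beta|^2\leq C(\delta/s)\sum_{j,i}\delta\sigma_j\chi_{j,i}$. For small $\delta/s$ it follows that, a.e. for $-1<t<2$,
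\[
-\partial_tg_0\geq\tfrac34|\alpha|^2+\tfrac13\sum_{j,i}\delta\sigma_j\chi_{j,i}\geq\tfrac34|\alpha|^2+\tfrac32|\beta|^2\geq\tfrac12|\nabla_xg_0|^2.
\]
So $l-\cL g_0$ is an SOS in $u$ at almost every such point, and $g_0\geq0$. Let $g:=K_h*g_0$, the convolution being in $(t,x)$. It commutes with $\cL$. As in the proof of Theorem \ref{rate}, Lemma \ref{integral} gives a polynomial $v$, admissible for (\ref{sos}) at orders $k\geq C/h$, which agrees with $-g-h^2(2-t)$ up to $O(h^\infty)$ in $C^1([0,1]\times X)$.

The function $g_0$ is $1$-periodic in each $x_i$. The support of $\chi_{j,i}$ occupies a fraction at most $C3^{-2j(n-1)/5}\leq C3^{-6j/5}$ of the unit cube, because $n\geq4$. Hence
\[
\int_{X_0}g(0,x)dx\leq C\delta s\sum_jj^23^{-j/5}\leq Ch^2.
\]
For each $k$, take the largest $J$ with $C/h\leq k$. This defines a solution sequence. The control bound is not reached, and the closed loop is
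\[
\dot x=K_h*\alpha+K_h*\beta+O(h^\infty).
\]

\emph{Step 3: good initial points.} Call $a\in s\Z^n\cap[0,1)^n$ good if $\dist(a_1,s_J\Z)\geq s_J/4$ and
\[
\dist(a_i,s_{j-1}\Z)\geq3^{4j/5}s\qquad\text{for all $i$ and all $j_0\leq j\leq J$}.
\]
Each of the displayed conditions excludes a fraction at most $9\cdot3^{-j/5}$ of the points. For a large fixed $j_0$, at least a third of the points are therefore good.

Fix a good $a$. If $x$ is in the support of $\chi_{j,i}$, then $3^{4j/5}\leq C(1+|x-a|/s)$. The corresponding term of $\beta$ is at most $C\delta j^23^{2j/5}\leq C\delta3^{12j/25}$. Summing over such $j$, we get
\[
|\beta(t,x)|\leq C\delta(1+|x-a|/s)^{3/5},
\]
and the same bound holds for $K_h*\beta$. During $I_{j,i}$, the fronts of the other windows contribute $O(h^\infty)$, since they are at least $c/J^2$ away in time. Thus, for small $\delta/s$ and as long as $|x-a|_\infty\leq s_j$, the velocity during $I_{j,i}$ is that of the smoothed current front, parallel to the $i$th axis, plus a drift of norm at most $W_j/100$.

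\emph{Step 4: the fronts carry the trajectory.} Let $a^0=a$, and let $a^j$ be the point of $s_j\Z^n$ nearest to $a^{j-1}$. Then $|a^j-a^{j-1}|_\infty\leq s_j/3$ and $|a^j-a|_\infty\leq s_j/2$. Start from $x(0)\in a+(0,s/100)^n$. We prove by induction that
\begin{equation}\label{cluster}
|x-a^j|_\infty\leq W_j/10\quad\text{at the end of }I_{j,n},
\end{equation}
the case $j=0$ being the initial condition. Choose $h/\delta$ so that $K_h$ has mass at most $\frac1{100}$ outside the ball of radius $\delta/4$, and first absolute moment at most $\delta$.

Consider the windows $I_{j,1},\ldots,I_{j,n}$ in turn. Outside its own window a coordinate moves only by the drift. So during $I_{j,i}$ the other coordinates remain within $W_j/2$ of $s_{j-1}\Z$, and $\chi_{j,i}=1$ within distance $\delta$ of $x$. Let $d:=|x_i-a^j_i|$, which is at most $0.35s_j$ when the window opens. There are three phases.

While $\rho_{j,i}\geq s_j/2$ and $d\leq0.4s_j$, the ball of radius $\delta/4$ about $(t,x)$ misses the layer, and the front contributes a speed at most $\sigma_j/100$. This phase lasts $\tau_j/2$, so $d$ stays below $0.38s_j$.

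While $\delta\leq\rho_{j,i}\leq s_j/2$, the inequality $d\leq\rho_{j,i}-\delta/2$ is preserved. Indeed, at equality the same ball lies in the layer, on one side of $a^j_i$, and then $\dot d\leq-0.97\sigma_j<\dot\rho_{j,i}$.

When $\rho_{j,i}=\delta$ we have $d\leq\delta/2$. The front lasts a further time $4\delta/(3\sigma_j)$. Including the tail of the kernel, it moves $x_i$ by at most $2\delta$ more. Hence $d\leq3\delta+W_j/100\leq W_j/10$ until the end of $I_{j,n}$.

In all phases $|x-a|_\infty<s_j$, as required in Step 3. This proves (\ref{cluster}). For $j=J$ it gives $|x_1(1)-x_1(0)|\geq s_J/5$, so the cost is at least $s_J^2/50$. The initial points considered have total measure at least $100^{-n}/3$.
\end{proof}

The exact solution of (\ref{sos}) in this example is $v=0$, whose feedback is optimal. Theorem \ref{trap} shows that a closed-loop theorem for exact solutions in dimension $n\geq4$ would have to use more than their admissibility and the sharp rate of Theorem \ref{rate}.

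\end{document}
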